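# When moats keep in step: Better cut packings for the generalized Steiner problem on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agrawal, Klein and Ravi proved an approximate min-max equality between cheapest networks and largest *2c-packings* of cuts. When every connectivity requirement is 0 or 1, their algorithm approximates both quantities within $2-2/k$, where $k$ is the number of sites. We break the factor 2 on the packing side. For positive integer costs, our deterministic polynomial-time algorithm finds a packing within $4/3$ of the maximum for 0–1 requirements. The factor is $5/4$ in the Steiner tree case and $3/2$ for arbitrary requirements. Under the Unique Games Conjecture, $5/4$ is optimal. We also prove that the packing problem is NP-complete, answering a question of Agrawal, Klein and Ravi.

As a consequence, their min-max equality extends to arbitrary requirements with factor 3, when links may be bought repeatedly. We do not improve the known ratios for finding the network itself.

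## 1 Introduction: On proving a network cheap

You have built the network, and now the auditors have arrived. They want evidence that nobody could have built it for much less. So you draw curves on the map, each one separating some customer's two cities. Every feasible network crosses every curve. If a link of cost $c$ is crossed by at most $2c$ curves, then half the number of curves is a lower bound on the cost. Naturally you would like to draw as many curves as you can.

Such a collection is a *2c-packing* of requirement cuts. Agrawal, Klein and Ravi [1] construct a network and a packing together, and show that each is within $2-2/k$ of optimal. Much has since been done for the network. We know of no better guarantee for the packing. Their algorithm does lose the whole factor: on a unit-cost path of $k$ sites, all to be connected, it finds $k$ cuts where $2k-2$ are available.

Throughout, costs are positive integers and $Y$ is the maximum value of a *fractional* $2c$-packing. Thus no packing has value above $Y$. Full definitions are in Section 3.

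**Theorem 1.1** *For 0–1 requirements, a deterministic polynomial-time algorithm finds a $2c$-packing of size at least $\max\{\frac34Y,\ Y-\frac k3\}$. If the site pairs form a connected graph on the sites (the Steiner tree case), the size is at least $\max\{\frac45Y,\ Y-\frac k4\}$.*

### How many curves can you hope for?

The closing remarks of [1] ask whether finding a maximum $2c$-packing is NP-complete. It is, and the second bound above is tight.

**Theorem 1.2** *The following hold already in the Steiner tree case with unit costs.*

1. *Deciding whether there is a $2c$-packing of a given size is NP-complete.*
2. *For every $\varepsilon>0$, approximating the maximum within $\frac{3}{2}-\frac{1}{2\sqrt2}-\varepsilon\approx1.146-\varepsilon$ is NP-hard. Under the Unique Games Conjecture, so is approximating it within $\frac54-\varepsilon$.*
3. *The ratio of $Y$ to the maximum packing size can be arbitrarily close to $\frac54$.*

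### The min-max equality for arbitrary requirements

Now let each pair of sites ask for any number of edge-disjoint paths, and allow several copies of a link to be bought. A cut is then worth the largest requirement it separates. The equality in [1] is stated for 0–1 requirements. Beyond that case their guarantee grows by a factor $\lceil\log_2(R+1)\rceil$, where $R$ is the largest requirement.

**Theorem 1.3** *For arbitrary requirements, a deterministic polynomial-time algorithm finds a $2c$-packing of value $P\ge\frac23Y$ and a feasible network $N$ with*
$$\tfrac12P\ \le\ \mathrm{OPT}\ \le\ c(N)\ \le\ \Bigl(1+\frac1{2\Delta}\Bigr)P\ \le\ \tfrac32P .$$
*Here $\mathrm{OPT}$ is the minimum cost of a network and $\Delta$ is the least distance between two sites.*

The network in this theorem is Jain's [12]. What is new is the integral packing that certifies it.

## 2 Related work

### 2.1 The network side

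Goemans and Williamson [7] generalized the method of [1]. Jain [12] obtained ratio 2 for arbitrary requirements, measured against the fractional bound. For 0–1 requirements, Ahmadi et al. [2] went below 2, and Gupta and Traub [9] reached 1.994. For Steiner trees, Li, Zeng, Zhang and Zhang [16] reached 1.288. These later results do not give larger integral packings.

### 2.2 The packing side

For $T$-cuts, half-integral packings attain the fractional optimum [4]. Packing cuts so that each edge is used only once is closely tied to independent set [3]. Garg and Kumar [5] extend the factor 2 for half-integral packings to uncrossable families of cuts. Sebő and Vygen [17] use 2-packings as lower bounds in a $4/3$-approximation for 2-edge-connected subgraphs. Their setting has unit costs, and every node is a site.

The closest rounding result we know is that of Garg, Kumar and Sebő [6], for plane multiflows. They round a laminar fractional packing at a loss of a factor 2, using total unimodularity. Applied here, their argument gives $P\ge Y/2$, and with [12] a min-max factor of 4.

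### 2.3 Borrowed ideas

Describing a packing by one number per site goes back to the node multipliers of Held and Karp [10]. Keeping all growing regions at the same parity, so that they meet without waste, is the invariant of [1]. Rounding on a randomly shifted grid is standard. Our contribution is to round the node numbers to a common parity, and to show that much of the loss is recovered when the regions are regrown.

## 3 Background

### 3.1 Networks and packings

An instance consists of a connected graph $G=(V,E)$, positive integer costs $c$, and symmetric integer requirements $r_{uv}\ge0$. (Edges of cost zero can be contracted beforehand.) A *network* is a multiset of edges containing $r_{uv}$ edge-disjoint paths between each pair $u,v$. A *site* is a node with some positive requirement. Let $Z$ be the set of sites, let $k=|Z|\ge2$, and let $d$ be shortest-path distance.

For $S\subseteq V$, let $f(S)$ be the largest $r_{uv}$ with $u\in S$ and $v\notin S$, or 0 if there is no such pair. This depends only on $S\cap Z$. For disjoint $A$ and $B$,
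$$f(A\cup B)\le f(A)+f(B).\tag{1}$$
Put $D=\sum_{u\in Z}f(\{u\})$.

For 0–1 requirements, a *group* is a component of the graph of site pairs. In this case $f(S)=0$ exactly when $S\cap Z$ is a union of groups, and $D=k$.

A *$2c$-packing* is a multiset of node sets $S$ with $f(S)>0$ such that, for each edge $e$, at most $2c(e)$ members contain exactly one end of $e$. Its *value* is the sum of $f$ over its members. For 0–1 requirements this is its size. A fractional packing allows real multiplicities. By linear programming duality,
$$Y=2\min\{c\cdot x:\ x\ge0,\ x(\delta(S))\ge f(S)\text{ for all }S\subseteq V\}.\tag{2}$$
In particular, $Y\le2\,\mathrm{OPT}$.

The function $f$ is skew-supermodular, and so is $f$ minus the cut function of any multigraph. Jain's theorem [12] rounds the cut relaxation of such a function at a loss of a factor 2. Take an optimal $x$ in (2), buy $\lfloor x_e\rfloor$ copies of each edge, and apply that theorem to the remainder. This gives the following.

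**Lemma 3.1 ([12])** *A network of cost at most $Y$ can be found in polynomial time.*

### 3.2 Laminar fractional packings

Fix a site $o$.

**Lemma 3.2** *In polynomial time we can find a laminar family $\mathcal L$ of subsets of $Z-o$, with weights $y_S>0$, such that:*

- *$f(S)>0$ for all $S\in\mathcal L$, and $\sum_S f(S)\,y_S=Y$;*
- *for any sites $u,v$, the members containing exactly one of them have total weight at most $2d(u,v)$.*

*Proof:* The constraints in (2) can be separated by minimum-cut computations. The ellipsoid method [8] therefore yields an optimal fractional packing with polynomial support. Hirai [11, Theorem 2] shows that, for skew-supermodular $f$, such a solution can be made cross-free in polynomial time, preserving feasibility and not decreasing the value.

Complement the sets containing $o$, which makes the family laminar. Then intersect each set with $Z$, merge equal sets, and discard those with $f=0$. The last property follows by summing the edge constraints along a shortest path from $u$ to $v$. □

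Define
$$\rho(u)=\sum_{S\ni u}y_S,\qquad z(u,v)=\sum_{S\ni u,v}y_S .$$
Since $z(u,v)\le\min\{\rho(u),\rho(v)\}$, Lemma 3.2 gives
$$|\rho(u)-\rho(v)|\ \le\ \rho(u)+\rho(v)-2z(u,v)\ \le\ 2d(u,v).\tag{3}$$

Give each $S\in\mathcal L$ the interval $(a_S,\,a_S+y_S]$, where $a_S$ is the total weight of the members strictly containing $S$. For $t>0$, the *clusters at depth $t$* are the members whose interval contains $t$. For $t\le0$, the only cluster is $Z$.

**Lemma 3.3** *For every real $t$, the clusters at depth $t$ partition $\{u\in Z:\rho(u)\ge t\}$. Two sites $u,v$ share a cluster exactly when $z(u,v)\ge t$.*

*Proof:* This is clear for $t\le0$. The members containing $u$ form a chain, and their intervals tile $(0,\rho(u)]$, starting with the largest member. Those that also contain $v$ form an initial part of the chain, whose intervals tile $(0,z(u,v)]$. □

## 4 The algorithm

### 4.1 Overview

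We grow a region around each site, as in [1], but let the regions start at different times. Time runs downward through integer *levels*, and a site starts growing when the level reaches its *height*. At each level, every connected union of regions contributes one cut, which we call a *moat*. The heights come from the fractional packing. We make them all even, which keeps the moats in step.

### 4.2 From heights to a cut packing

Call $h:Z\to2\mathbb Z$ *admissible* if $|h(u)-h(v)|\le2d(u,v)$ for all sites $u,v$. The *meeting level* of distinct sites $u,v$ is the integer
$$m(u,v)=\tfrac12\bigl(h(u)+h(v)\bigr)-d(u,v).$$
For $j\in\mathbb Z$, let $\Gamma_j$ be the graph on $\{u\in Z:h(u)\ge j\}$ in which $u$ and $v$ are adjacent when $m(u,v)\ge j$. Define
$$\mathrm{val}(h)=\sum_{j\in\mathbb Z}\ \sum_{C\text{ component of }\Gamma_j}f(C).$$
Only finitely many terms are nonzero. Indeed, $\Gamma_j$ is empty for large $j$, and its only component is $Z$ for very negative $j$.

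**Lemma 4.1** *Every admissible $h$ yields a $2c$-packing of value $\mathrm{val}(h)$.*

*Proof:* Extend $h$ to all nodes by
$$h(x)=\max_{u\in Z}\,\bigl(h(u)-2d(u,x)\bigr),$$
and let $s(x)$ be a site attaining the maximum. By admissibility, this agrees with $h$ on $Z$, and we may take $s(u)=u$ for each site. For a component $C$ of $\Gamma_j$, define its moat to be
$$\{x\in V:\ h(x)\ge j,\ s(x)\in C\}.$$
The moat meets $Z$ in exactly $C$. Each node $x$ lies in exactly one moat at each level $j\le h(x)$, and in none at higher levels.

Consider an edge $xx'$ of cost $c$, and put $\mu=\frac12(h(x)+h(x'))-c$. This is an integer. It is at most $\min\{h(x),h(x')\}$, because $|h(x)-h(x')|\le2c$. If $s(x)\ne s(x')$, the triangle inequality gives
$$m(s(x),s(x'))=\tfrac12\bigl(h(x)+h(x')\bigr)+d(s(x),x)+d(s(x'),x')-d(s(x),s(x'))\ \ge\ \mu .$$
Hence $x$ and $x'$ share a moat at every level $j\le\mu$. The number of moats containing exactly one of them is therefore at most $(h(x)-\mu)+(h(x')-\mu)=2c$. The moats with positive $f$ form the required packing. □

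### 4.3 Choosing the heights

Write $\lfloor t\rfloor_2$ for the largest even integer not exceeding $t$. For $\theta\in[0,2)$, put
$$h_\theta(u)=\lfloor\rho(u)+\theta\rfloor_2 .$$
This rounding is monotone and commutes with adding an even integer. So (3) shows that $h_\theta$ is admissible. The constant function 0 is admissible too.

```
1  Compute the laminar fractional packing and the numbers ρ(u).
2  List the distinct functions h_θ for 0 ≤ θ < 2, and the function 0.
3  Output the moats of the listed function with the largest val.
```

## 5 The proof

The constant function handles instances in which $Y$ is small.

**Lemma 5.1** $\mathrm{val}(0)\ge\Delta D$.

*Proof:* At each of the $\Delta$ levels $-\Delta<j\le0$, the graph $\Gamma_j$ contains every site and has no edges. □

For the rest of this section, choose $\theta$ uniformly from $[0,2)$ and let $h=h_\theta$. Level $j$ will correspond to depth $j-\theta$.

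### 5.1 What rounding costs

Obtain $\Gamma_j^+$ from $\Gamma_j$ by adding, as isolated vertices, the sites $u$ with $h(u)<j\le\rho(u)+\theta$. Define $\mathrm{val}^+$ as we defined $\mathrm{val}$, using the graphs $\Gamma_j^+$.

A site $u$ is added at exactly one level if $\lfloor\rho(u)+\theta\rfloor$ is odd, and at no level otherwise. The first case has probability $\frac12$, so
$$\mathbb E\,\mathrm{val}(h)=\mathbb E\,\mathrm{val}^+-D/2.\tag{4}$$

**Lemma 5.2** *Every cluster at depth $j-\theta$ is a union of components of $\Gamma_j^+$. Moreover,*
$$\mathbb E\sum_{j\in\mathbb Z}\ \sum_{S\text{ cluster at depth }j-\theta}f(S)=Y.$$

*Proof:* The vertices of $\Gamma_j^+$ are the sites with $\rho(u)\ge j-\theta$. By (3),
$$m(u,v)\le\tfrac12\bigl(\rho(u)+\rho(v)\bigr)+\theta-d(u,v)\le z(u,v)+\theta .$$
By Lemma 3.3, the two ends of any edge of $\Gamma_j^+$ therefore share a cluster.

For $S\in\mathcal L$, the expected number of integers $j$ with $j-\theta$ in the interval of $S$ is the length $y_S$ of that interval. The cluster $Z$ contributes nothing, since $f(Z)=0$. □

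By (1), the components inside a cluster are together worth at least as much as the cluster. So $\mathbb E\,\mathrm{val}^+\ge Y$. With (4), we obtain for arbitrary requirements
$$\mathbb E\,\mathrm{val}(h)\ge Y-D/2.\tag{5}$$

### 5.2 What rounding gives back

Lowering the heights also delays collisions. For a site $u$, define
$$z(u)=\max_{v\ne u}z(u,v),\qquad j(u)=\lfloor z(u)+\theta\rfloor .$$
Thus $j(u)$ is the highest level at which $u$ shares its cluster with another site. Define also the integer
$$b(u)=\tfrac12\Bigl(\lfloor\rho(u)+\theta\rfloor_2+\lfloor2z(u)-\rho(u)+\theta\rfloor_2\Bigr).$$
Call $u$ *detached* if $b(u)<j(u)$.

**Lemma 5.3** *Each site is detached with probability exactly $\frac12$. A detached site $u$ is an isolated vertex of $\Gamma^+_{j(u)}$.*

*Proof:* We have $z(u)+\theta-2<b(u)\le z(u)+\theta$, so $b(u)$ is either $j(u)$ or $j(u)-1$. For every real $t$,
$$\mathbb E\lfloor t+\theta\rfloor_2=t\qquad\text{and}\qquad\mathbb E\lfloor t+\theta\rfloor=t+\tfrac12 .$$
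Hence $\mathbb E\,b(u)=z(u)$ and $\mathbb E\,j(u)=z(u)+\frac12$. This proves the first claim.

The site $u$ is a vertex of $\Gamma^+_{j(u)}$, because $z(u)\le\rho(u)$. For any other site $v$, inequality (3) gives
$$\rho(v)-2d(u,v)\le2z(u)-\rho(u).$$
Add $\theta$ to both sides and round down to an even integer. Since $2d(u,v)$ is even,
$$h(v)-2d(u,v)\le\lfloor2z(u)-\rho(u)+\theta\rfloor_2 .$$
This says that $m(u,v)\le b(u)$. If $u$ is detached, it therefore has no neighbor at level $j(u)$. □

### 5.3 The 0–1 case

Assume now that the requirements are 0 or 1. Each detached site supplies an extra cut. The only danger is that removing the detached sites leaves a cluster worthless. We show that this can always be blamed on a limited set of sites.

Call a site $u\in S$ *open in $S$* if its group is not contained in $S$. Every $S\in\mathcal L$ has an open site. If $u\in S\subseteq S'$ and $u$ is open in $S'$, then $u$ is open in $S$.

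Let $M\subseteq Z$ be an inclusion-minimal set containing an open site of every $S\in\mathcal L$ with $|S|\ge2$. The set $M$ does not depend on $\theta$ and is used only in the analysis.

**Lemma 5.4** $\mathbb E\,\mathrm{val}(h)\ge Y-|M|/2$.

*Proof:* Fix $\theta$, a level $j$, and a cluster $S$ at depth $j-\theta$. Let $X$ be the set of detached sites $u\in S$ with $j(u)=j$. By Lemmas 5.2 and 5.3 and by (1), the components of $\Gamma_j^+$ inside $S$ are together worth at least
$$|X|+f(S\setminus X).$$
Call the pair $(S,j)$ *spoiled* if $f(S)=1$ and $f(S\setminus X)=0$. Each detached site belongs to $X$ for exactly one pair $(S,j)$. Summing over all pairs and taking expectations gives
$$\mathbb E\,\mathrm{val}^+\ \ge\ Y+\frac k2-\mathbb E[\text{number of spoiled pairs}].$$

Suppose $(S,j)$ is spoiled. Then $S\in\mathcal L$ and $X\neq\emptyset$. By the definition of $j(u)$, this forces $|S|\ge2$. The set $S\setminus X$ is a union of groups, so every site open in $S$ lies in $X$. In particular, $X$ meets $M$.

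Thus the number of spoiled pairs is at most the number of detached sites in $M$, whose expectation is $|M|/2$. The lemma follows from (4) with $D=k$. □

**Lemma 5.5** *We have $|M|\le2k/3$. If there is only one group, then $|M|\le k/2$.*

*Proof:* By minimality, each $u\in M$ has a set $S_u\in\mathcal L$ with $|S_u|\ge2$ in which $u$ is the only open site from $M$. These sets are distinct, and they form a forest under inclusion. We first observe:

> (∗) If $v\in M\cap S_u$ and $v\ne u$, then $S_v\subsetneq S_u$.

Indeed, both sets contain $v$, so they are nested. If $S_u\subseteq S_v$, then $v$ would be open in $S_u$, contrary to the choice of $S_u$.

We claim that every $S_u$ with at most one child contains a site that is outside $M$ and in no child of $S_u$.

- Suppose $S_u$ is a leaf. By (∗), its only site from $M$ is $u$. Since $|S_u|\ge2$, it contains a site outside $M$.
- Suppose $S_u$ has a single child $S_v$. The site $v$ is open in $S_v$ but not in $S_u$, so its group contains some $v'\in S_u\setminus S_v$. We have $v'\ne u$, because $u$ is open in $S_u$ and $v'$ is not. If $v'$ were in $M$, then (∗) would give $S_{v'}\subseteq S_v$, contradicting $v'\notin S_v$.

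The sites found in this way are distinct. So if $a$ nodes of the forest have at most one child, then $a\le k-|M|$. The nodes with two or more children are no more numerous than the leaves. Hence $|M|\le2a\le2(k-|M|)$, which gives $|M|\le2k/3$.

If there is only one group, then every site of $S_u$ is open in $S_u$, because $o\notin S_u$. So no $S_u$ has a child, and $|M|=a\le k-|M|$. □

### 5.4 Proof of Theorems 1.1 and 1.3

Let $P$ be the value of the output. It is at least $\mathbb E\,\mathrm{val}(h_\theta)$. By (5) and Lemmas 5.4 and 5.5, we have $P\ge Y-\gamma D$, where

- $\gamma=\frac12$ for arbitrary requirements,
- $\gamma=\frac13$ for 0–1 requirements,
- $\gamma=\frac14$ for 0–1 requirements with one group.

Lemma 5.1 gives $D\le P/\Delta$. Since $\Delta\ge1$,
$$Y\le P+\gamma D\le(1+\gamma/\Delta)P\le(1+\gamma)P .$$
This proves Theorem 1.1. For Theorem 1.3, take $N$ from Lemma 3.1, so that $c(N)\le Y$, and recall that $P\le Y\le2\,\mathrm{OPT}$. The running time is treated in Section 7. □

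## 6 The lower bounds

Let $H$ be a graph on $n\ge2$ vertices, with independence number $\alpha(H)$. For each vertex $v$ of $H$, create two sites: $u_v$ and a *pin* $p_v$. All $2n$ sites form one group. The edges are:

- $u_vp_v$, of cost 1, for every $v$;
- $p_vp_w$, of cost 1, for all $v\ne w$;
- $u_vu_w$, of cost 2, for every edge $vw$ of $H$.

**Lemma 6.1** *The maximum $2c$-packing of this instance has size $2n+\alpha(H)$.*

*Proof:* Let $I$ be an independent set of $H$. For $v\notin I$, take $\{u_v\}$ and $\{p_v\}$. For $v\in I$, take $\{u_v\}$ twice and $\{u_v,p_v\}$ once. Each edge of cost 1 is crossed twice, and each edge of cost 2 at most $3+1$ times. This packing has size $2n+|I|$.

Conversely, consider any packing. A member that has all pins on one side has some $u_v$ on the other side. Charge it to one such $v$. It crosses $u_vp_v$, so each $v$ receives at most two charges. Let $A$ be the set of vertices receiving two. At most $n+|A|$ members are charged.

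For $v\in A$, the two members charged to $v$ exhaust the edge $u_vp_v$, so no other member separates $u_v$ from $p_v$. Now let $v,w\in A$ be adjacent in $H$. A member charged to $v$ keeps $u_w$ with the pins, and hence crosses $u_vu_w$. The same holds with $v$ and $w$ exchanged. These four members exhaust the edge $u_vu_w$. Consequently no uncharged member separates $p_v$ from $p_w$.

Let $H[A]$ have $g$ components, so that $g\le\alpha(H)$. Select one pin from each component, together with all pins $p_v$ for $v\notin A$. This selects $q=n-|A|+g$ pins. Every uncharged member splits the pins, and by the previous paragraph it splits the selected pins.

If $q=1$, there are no uncharged members. Otherwise, take a closed walk of $q$ steps through the selected pins. Each uncharged member crosses at least two steps, and each step is crossed by at most two members. So at most $q$ members are uncharged. The total is at most $n+|A|+q\le2n+\alpha(H)$. □

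*Proof of Theorem 1.2:* To obtain unit costs, subdivide each edge of cost 2 by a node that is not a site. This does not change the maximum. A packing of the new graph restricts to a packing of the old one. Conversely, the at most four members crossing an old edge can be distributed two to each half.

With unit costs, a packing has at most $2|E|$ members, so the decision problem is in NP. Lemma 6.1 reduces independent set to it, which proves part 1.

For every $\varepsilon>0$, it is NP-hard to distinguish $\alpha(H)\ge(1-1/\sqrt2-\varepsilon)n$ from $\alpha(H)\le\varepsilon n$ [13, 14]. Under the Unique Games Conjecture, the same holds with $\frac12$ in place of $1-1/\sqrt2$ [15]. Lemma 6.1 turns these gaps into the ratios of part 2.

For part 3, let $H$ be complete, so that the maximum packing has size $2n+1$. For each $v$, give $\{u_v\}$ weight $\frac32$, and give $\{p_v\}$ and $\{u_v,p_v\}$ weight $\frac12$ each. Every edge $e$ then has load exactly $2c(e)$, so $Y\ge\frac52n$. This fractional packing extends to the subdivided graph in the same way as an integral one. □

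## 7 Implementation issues

As $\theta$ runs through $[0,2)$, each $h_\theta(u)$ changes at most once, at a rational point. Step 2 therefore lists at most $k+2$ functions, and no randomness is needed.

When costs are written in binary, the number of levels may be exponential. However, the moats change only at the values $h(x)$ and $m(u,v)$, and there are $O(|V|+k^2)$ of these. We sort them, compute the moats once for each gap, and use the length of the gap as their multiplicity. Both $\mathrm{val}(h)$ and the packing are thus computed in polynomial time.

The algorithm solves a linear program, so it does not match the $O(|E|\log|E|)$ running time of [1].

## 8 Remarks

In the Steiner tree case, the worst ratio between fractional and integral $2c$-packings is exactly $5/4$. For general site pairs it lies between $5/4$ and $4/3$. In our analysis, the difference comes from clusters in which a single open site accompanies several complete groups. We do not know whether this loss is real.

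The reliability heuristic of [1] begins by finding a large 2-packing, and Theorem 1.1 can be used for that step.

It remains open whether the factor 3 in the min-max equality for arbitrary requirements can be lowered to 2. Theorem 1.3 approaches that factor as the distance between sites grows.
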